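# Sharp Precision Thresholds for Mixed Precision Newton Refinement of Continuous-Time Algebraic Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how low the precision can be when a continuous-time algebraic Riccati equation is solved in low precision and then refined by Newton's method with low precision Lyapunov solves. Let $\varepsilon$ be the error level of the low precision solvers, and let $\kappa$ be the usual normwise bound on the condition number. The condition $\varepsilon\kappa\ll1$, familiar from linear problems, is not sufficient. Assume that the initial solver is stable with respect to the data $A,B,C$. We prove that its output is stabilizing if $\varepsilon\kappa^{3/2}\le1/70$, whereas classical perturbation bounds require $\varepsilon\kappa^2\ll1$ in the worst case. If, in addition, each correction has a normwise relative residual of size $\varepsilon$ and the high precision errors are at most $\varepsilon^2$, then refinement with semidefinite projection reaches its limiting accuracy for $\varepsilon\kappa^{5/3}\le10^{-3}$. If the solves for the positive and negative parts of the residual are only separately stable, then the unprojected iteration, with exact residuals and updates, converges for $\varepsilon\kappa^{7/4}\le10^{-3}$. A family of equations of order three shows that none of the exponents $3/2$, $5/3$, $7/4$ can be lowered in these error models.

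## 1. Introduction

We consider the continuous-time algebraic Riccati equation (CARE)

$$
\mathcal R(X):=A^TX+XA-XBB^TX+C^TC=0, \tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. A symmetric matrix $X$ is *stabilizing* if $A-BB^TX$ is stable, that is, has all its eigenvalues in the open left half-plane. We assume throughout that (1.1) has a stabilizing solution $X_*\neq0$.

In exact arithmetic, Newton's method converges to $X_*$ from every stabilizing matrix [9, 11]. Benner et al. [1] and Zhang and Zhou [19] use it to refine a low precision solution, with the Lyapunov correction equations also solved in low precision. Zhang and Zhou derive a residual recurrence for one step. They assume that the current iterate is stabilizing and that its Lyapunov operator is well conditioned relative to the low precision.

Both hypotheses concern the iterates, and the first iterate is itself a low precision result. We therefore ask: *which condition on the equation and the precision guarantees that the whole process, including the initial solve, converges?*

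Two parameters, defined in (2.2), enter the answer. One is the condition number bound $\kappa$. The other, $\chi\in[1,\kappa]$, measures the strength of the quadratic term. Let $\varepsilon$ denote the error level of the low precision solvers.

For Lyapunov equations, the analysis of Benner and Liu [3] leads to the condition $\varepsilon\kappa\ll1$. For the CARE, the available theory asks for more. General analyses of Newton's method in floating point arithmetic [4, 17] need a relative starting error below about $1/\chi$, while a stable solver gives about $\varepsilon\kappa$. This leads to $\varepsilon\kappa\chi\ll1$, which is $\varepsilon\kappa^2\ll1$ in the worst case. The nonlocal perturbation bound of Konstantinov, Petkov and Christov [10] gives the same requirement, and conditions of this type also appear in [8, 16].

Other work on inexact Newton iterations imposes semidefiniteness conditions on the inner residuals [6], assumes that the iterates remain stabilizing [2], or treats absolute errors in discrete time with a definite cost [14]. Perturbation bounds for the discrete-time equation are given in [12, 13, 15]. We know of no earlier result that gives the fractional thresholds below.

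Our contributions are as follows.

- **The initial approximation.** If the initial solver is stable with respect to $A,B,C$, its output is stabilizing for $\varepsilon\kappa\chi^{1/2}\le1/70$ (Theorem 3.5). This replaces $\chi$ by $\chi^{1/2}$ in the classical condition.

- **Convergence of the whole process.** Under a solver assumption of the type made in [19], and with high precision errors at most $\varepsilon^2$, the condition $\varepsilon\kappa\chi^{2/3}\le10^{-3}$ implies that all iterates are stabilizing and that the limiting accuracy is reached (Theorem 3.9).

- **The cost of splitting the residual.** If the two correction equations are only separately stable, the unprojected iteration with exact residuals and updates converges for $\varepsilon\kappa\chi^{3/4}\le10^{-3}$ (Theorem 3.10).

- **Sharpness.** In their error models, all three conditions are optimal up to absolute constants, over the whole range $1\le\chi\le\kappa$ (Theorem 4.2). The first failure can be caused by rounding one entry of $A$.

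Section 2 recalls the framework. Section 3 proves the sufficient conditions, Section 4 proves their sharpness, and Section 5 concludes.

## 2. The Refinement Framework and Its Parameters

We write $\|\cdot\|$ for the spectral norm and the operator norms it induces, and $\preceq$ for the semidefinite order. The matrix $S_+$ is obtained from a symmetric matrix $S$ by replacing its negative eigenvalues with zero. Set

$$
G=BB^T,\qquad A_X=A-GX,\qquad \mathcal L_X(Y)=A_X^TY+YA_X .
$$

The subscripts $k$ and $*$ stand for $X=X_k$ and $X=X_*$.

**Framework 2.1** ([1, 19]). Compute an approximate solution $X_1$ in low precision. For $k=1,2,\dots$:

1. In high precision, split $\mathcal R(X_k)=R_k^+-R_k^-$, where $R_k^+=\mathcal R(X_k)_+$.
2. In low precision, solve $\mathcal L_k(X_k^\pm)=-R_k^\pm$. Set $Y_k=X_k^+-X_k^-$.
3. In high precision, set $X_{k+1}=(X_k+Y_k)_+$.

In [19] these matrices are stored as low-rank factors. Our analysis depends only on the matrices that the factors represent.

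For stabilizing $X$, define

$$
\Gamma_X(S)=-\mathcal L_X^{-1}(S)=\int_0^\infty \mathrm e^{tA_X^T}S\,\mathrm e^{tA_X}\,dt,\qquad H_X=\Gamma_X(I).
$$

The map $\Gamma_X$ preserves the semidefinite order, and $\|\mathcal L_X^{-1}\|=\|H_X\|$. We abbreviate $\Gamma=\Gamma_*$ and $H=H_*$. For every matrix $D$,

$$
(A_X+D)^TH_X+H_X(A_X+D)\preceq-(1-2\|D\|\|H_X\|)I. \tag{2.1}
$$

Hence, if $2\|D\|\|H_X\|<1$, then $A_X+D$ is stable and its inverse Lyapunov operator has norm at most $\|H_X\|/(1-2\|D\|\|H_X\|)$.

With $\xi=\|X_*\|$ and $a=\|A\|+\xi\|B\|_F^2+\|C\|^2/\xi$, our parameters are

$$
\kappa=2a\|\mathcal L_*^{-1}\|,\qquad \chi=\max\{1,\;2\xi\|B\|_F^2\|\mathcal L_*^{-1}\|\}. \tag{2.2}
$$

Apart from the choice of norms and a constant factor, $\kappa$ is Byers' condition number [5]. Since $\|\mathcal L_*\|\le2a$, we have $\kappa\ge\kappa(\mathcal L_*):=\|\mathcal L_*\|\|\mathcal L_*^{-1}\|$ and $1\le\chi\le\kappa$.

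We use the following standard facts [11, 20]. A CARE of the form (1.1) has a stabilizing solution if and only if $(A,B)$ is stabilizable and there is no $v\ne0$ with $Cv=0$ and $Av=\mathrm i\nu v$, $\nu\in\mathbb R$. This solution is unique. If $A-BK$ is stable, then $0\preceq X_*\preceq\widehat X$, where the cost matrix $\widehat X$ of the gain $K$ solves

$$
(A-BK)^T\widehat X+\widehat X(A-BK)+C^TC+K^TK=0.
$$

## 3. Rounding Error Analysis

All computed approximations are taken to be symmetric. No higher order terms are neglected.

**Assumption 3.1 (initial solve).** We have $\|X_1-\widetilde X\|\le\varepsilon\xi$, where $\widetilde X$ is the stabilizing solution for data $\widetilde A=A+\Delta A$, $\widetilde B=B+\Delta B$, $\widetilde C=C+\Delta C$ with

$$
\|\Delta A\|\le\varepsilon a,\qquad \|\Delta B\|\le\varepsilon\sqrt{a/\xi},\qquad \|\Delta C\|\le\varepsilon\sqrt{a\xi}. \tag{3.1}
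$$

The bounds (3.1) cover all relative perturbations of size $\varepsilon$. Errors of this kind already arise when the data are rounded to low precision.

**Assumption 3.2 (stable correction).** For some $\omega\in[0,\varepsilon^2]$ and all $k$, the matrix $W_k=\mathcal L_k(Y_k)+\mathcal R(X_k)$ and the next iterate satisfy

$$
\|W_k\|\le a(\varepsilon\|Y_k\|+\omega\xi),\qquad \|X_{k+1}-(X_k+Y_k)_+\|\le\omega\xi .
$$

Here $\omega$ accounts for the high precision operations and the truncation of the solution. The solver assumption of [19] bounds $\|W_k\|$ by a small multiple of $\|\mathcal L_k\|\|Y_k\|+\|\mathcal R(X_k)\|$, in the Frobenius norm. It reduces to the form above because $\|\mathcal R(X_k)\|\le\|\mathcal L_k\|\|Y_k\|+\|W_k\|$, and $\|\mathcal L_k\|\le4a$ when $\|X_k\|\le2\xi$. Thus $\varepsilon$ is a multiple of the low precision unit roundoff plus the residual truncation tolerance, with a factor that depends on the solver and the dimension.

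Assumption 3.2 need not follow from the stability of the two individual solves, because $X_k^+-X_k^-$ may involve cancellation. We isolate this effect in an alternative model.

**Assumption 3.3 (separately stable solves, no projection).** For all $k$, the splitting of $\mathcal R(X_k)$ is exact, $X_{k+1}=X_k+Y_k$, and

$$
\|\mathcal L_k(X_k^\pm)+R_k^\pm\|\le\varepsilon a\|X_k^\pm\|.
$$

The scaling $(A,B,C,X)\mapsto(A/a,\,B\sqrt{\xi/a},\,C/\sqrt{a\xi},\,X/\xi)$ preserves $\kappa$, $\chi$ and the assumptions. In the lemmas and proofs of this section we therefore take $a=\xi=1$. With $b=\|B\|_F$, this gives

$$
\|A\|+b^2+\|C\|^2=1,\qquad \|H\|=\kappa/2,\qquad \kappa b^2\le\chi .
$$

For $\varepsilon\le1$, the matrices $\Delta G=\widetilde B\widetilde B^T-G$ and $\Delta Q=\widetilde C^T\widetilde C-C^TC$ have norm at most $3\varepsilon$.

Put $K=B^TX_*$, $M=\begin{bmatrix}C\\K\end{bmatrix}$ and $\Phi(s)=(sI-A_*)^{-1}$. For any $S$, we have $\Gamma(S)(sI-A_*)+(-sI-A_*^T)\Gamma(S)=S$, and hence

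$$
\Phi(-s)^T\Gamma(S)+\Gamma(S)\Phi(s)=\Phi(-s)^TS\,\Phi(s). \tag{3.2}
$$

**Lemma 3.4.** *For $0\le\beta\le1/(2\kappa)$ and $\operatorname{Re}s\ge-\beta$,*

$$
\int_0^\infty\mathrm e^{2\beta t}\|\mathrm e^{tA_*}x\|^2dt\le\kappa\|x\|^2,\qquad \|\Phi(s)\|\le\frac{\kappa}{1-\beta\kappa}. \tag{3.3}
$$

*For real $\nu$ and $\Phi=\Phi(\mathrm i\nu)$,*

$$
\|M\Phi\|\le\sqrt{2\kappa},\qquad \|X_*\Phi B\|\le\sqrt{2\kappa},\qquad \|C\Phi B\|\le1. \tag{3.4}
$$

*Proof.* The integral bound follows from (2.1) with $D=\beta I$. If $(sI-A_*)v=y$, then

$$
\kappa\|v\|\|y\|\ge2\operatorname{Re}v^*Hy=\|v\|^2+2\operatorname{Re}s\;v^*Hv\ge(1-\beta\kappa)\|v\|^2,
$$

which gives the resolvent bound.

Since $X_*=\Gamma(M^TM)$, identity (3.2) gives $\Phi^*X_*+X_*\Phi=(M\Phi)^*M\Phi$. Thus $\|M\Phi\|^2\le2\kappa$. For $\Theta=M\Phi B-\begin{bmatrix}0\\I\end{bmatrix}$, the same identity gives

$$
\Theta^*\Theta=I,\qquad X_*\Phi B=(M\Phi)^*\Theta .
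$$

The first relation is Kalman's return difference identity [7]. The remaining two bounds follow. ∎

### 3.1. The initial approximation

**Theorem 3.5.** *Suppose that $\varepsilon\kappa\chi^{1/2}\le1/70$. Then the CARE has a stabilizing solution for all data satisfying (3.1). Moreover, every $X_1$ satisfying Assumption 3.1 is stabilizing for (1.1).*

*Proof.* **Step 1.** We show that there are no $\nu\in\mathbb R$, unit vector $v\in\mathbb C^n$ and $z\in\mathbb C^m$ such that

$$
d:=(A-\mathrm i\nu I)v-Bz\ \text{ has }\ \|d\|\le7\varepsilon,\qquad \sigma:=(\|z\|^2+\|Cv\|^2)^{1/2}\le50\varepsilon\sqrt\kappa. \tag{3.5}
$$

Suppose they exist, and put $z'=z-Kv$. Then $v=-\Phi(\mathrm i\nu)(Bz'+d)$, so Lemma 3.4 gives

$$
\|X_*v\|\le\sqrt{2\kappa}\,\|z'\|+7\varepsilon\kappa.
$$

Substituting $Av=\mathrm i\nu v+Bz+d$ into $v^*\mathcal R(X_*)v=0$ yields

$$
\|z'\|^2=\sigma^2+2\operatorname{Re}v^*X_*d\le2598\,\varepsilon^2\kappa+14\sqrt2\,\varepsilon\sqrt\kappa\,\|z'\|.
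$$

Hence $\|z'\|\le62\varepsilon\sqrt\kappa$. It follows that

$$
1=\|v\|\le\kappa(b\|z'\|+7\varepsilon)\le69\,\varepsilon\kappa\chi^{1/2}<1,
$$

a contradiction.

**Step 2.** Write $\widetilde A-\widetilde BK=A_*+D$, where $\|D\|\le2\varepsilon$. By (2.1), this matrix is stable and its inverse Lyapunov operator has norm at most $\kappa$. A unit vector with $\widetilde Av=\mathrm i\nu v$ and $\widetilde Cv=0$ would satisfy (3.5) with $z=0$. Therefore $\widetilde X$ exists.

Let $\widehat X$ be the cost matrix of the gain $K$ for the perturbed data. Then $\widehat X-X_*$ solves the Lyapunov equation with coefficient $A_*+D$ and constant term $D^TX_*+X_*D+\Delta Q$. So $\|\widehat X-X_*\|\le7\varepsilon\kappa\le1$. Since $0\preceq\widetilde X\preceq\widehat X$, we obtain $\|\widetilde X\|\le2$.

With $D_1=\Delta A-\frac12\Delta G\widetilde X$, the perturbed equation reads

$$
\mathcal R(\widetilde X)=-D_1^T\widetilde X-\widetilde XD_1-\Delta Q,\qquad\text{where }\ \|D_1\|\le4\varepsilon,\quad \|\mathcal R(\widetilde X)\|\le19\varepsilon. \tag{3.6}
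$$

**Step 3.** The stable matrix $\widetilde A-\widetilde B\widetilde B^T\widetilde X$ and the matrix $A-GX_1$ both lie within $7\varepsilon$ of $A-G\widetilde X$. If $A-GX_1$ is not stable, some matrix on the segment joining them has an eigenvalue $\mathrm i\nu$, with a unit eigenvector $v$.

Put $y=\widetilde Xv$ and $z=B^Ty$, and define $d$ and $\sigma$ as in (3.5). Then $\|d\|\le7\varepsilon$, and direct substitution gives

$$
v^*\mathcal R(\widetilde X)v=\sigma^2+2\operatorname{Re}y^*d,
$$

$$
(A_*^T+\mathrm i\nu I)y=\mathcal R(\widetilde X)v-\widetilde Xd-M^T\begin{bmatrix}Cv\\z\end{bmatrix}.
$$

Now $v^*\Delta Qv\ge-2\varepsilon\|Cv\|$, so (3.6) and the first identity imply

$$
\sigma^2\le22\varepsilon\|y\|+2\varepsilon\sigma.
$$

Since $(A_*^T+\mathrm i\nu I)^{-1}=-\Phi(\mathrm i\nu)^*$, the second identity and Lemma 3.4 imply

$$
\|y\|\le\sqrt{2\kappa}\,\sigma+33\varepsilon\kappa.
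$$

Consequently $\sigma^2\le34\varepsilon\sqrt\kappa\,\sigma+726\varepsilon^2\kappa$, and so $\sigma\le50\varepsilon\sqrt\kappa$. This contradicts Step 1. ∎

In particular, exact Newton steps from $X_1$ converge to $X_*$ under the hypothesis of Theorem 3.5. Low precision steps require a stronger condition.

### 3.2. A norm adapted to the refinement

In the spectral norm, the guaranteed region of Newton convergence has radius of order $1/\chi$, and $X_1$ can lie far outside it. We therefore measure the error also by its effect on the feedback loop.

Let $\alpha=1/(6\kappa)$. For real matrices $P$ with $n$ columns and $V$ with $n$ rows, define

$$
|P|_V=\Big(\int_0^\infty\mathrm e^{2\alpha t}\|P\,\mathrm e^{tA_*}V\|_F^2\,dt\Big)^{1/2},
$$

$$
q(P)=\sqrt{3\kappa}\,|P|_B,\qquad g(P)=\max_{\|x\|=1}|P|_x,\qquad h_\beta(P)=\sup_{\operatorname{Re}s\ge-\beta}\|P\Phi(s)B\|.
$$

By (3.3) and the Cauchy–Schwarz inequality,

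$$
\begin{gathered}
q(P)\le\sqrt3\,\kappa b\|P\|\le\sqrt{3\kappa\chi}\,\|P\|,\qquad g(P)\le\sqrt\kappa\,\|P\|,\\
h_0(P)\le\min\{q(P),\sqrt{\kappa\chi}\,\|P\|\}.
\end{gathered} \tag{3.7}
$$

The norm we use is

$$
\|E\|_\sharp=\max\{q(B^TE),\ \chi^{1/6}g(B^TE),\ \chi^{1/3}\|E\|\}.
$$

**Lemma 3.6.** *Let $N=\begin{bmatrix}X_*\\C\end{bmatrix}$. For real matrices of compatible sizes,*

- *(a) $\|\Gamma(E^TGE')\|_\sharp\le\|E\|_\sharp\|E'\|_\sharp$;*
- *(b) $\|\Gamma(W)\|_\sharp\le\sqrt3\,\kappa\chi\|W\|$;*
- *(c) $\|E\|_\sharp\le\sqrt3\,\chi\|E\|$;*
- *(d) $\|\Gamma(N^TD+D^TN)\|_\sharp\le7\kappa\chi^{2/3}\|D\|$.*

*Proof.* We use a causal projection, as in Wilson's Newton method for spectral factorization [18]. For $S=P_1^TP_2$, identity (3.2) gives

$$
B^T\Phi(-s)^T\Gamma(S)V+B^T\Gamma(S)\Phi(s)V=(P_1\Phi(-s)B)^T\,P_2\Phi(s)V .
$$

The two terms on the left vanish at infinity and have their poles on opposite sides of the line $\operatorname{Re}s=-\alpha$. They are therefore orthogonal in $L^2$ on this line.

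By Plancherel's theorem, $|P|_V$ is the normalized $L^2$ norm of $P\Phi(s)V$ on the line. The corresponding norm of $P\Phi(-s)B$ is at most $|P|_B$. Hence

$$
|B^T\Gamma(P_1^TP_2)|_V\le h_0(P_1)|P_2|_V,\qquad q(B^T\Gamma(P_1^TP_2))\le q(P_1)h_\alpha(P_2). \tag{3.8}
$$

The Cauchy–Schwarz inequality also gives $\|\Gamma(P_1^TP_2)\|\le g(P_1)g(P_2)$.

For (a), take $P_1=B^TE$ and $P_2=B^TE'$, and use $h_0\le q$.

For (b), take $P_1=I$ and $P_2=W$. By (3.7), the first term in $\|\Gamma(W)\|_\sharp$ is at most $\sqrt3\kappa\chi\|W\|$, and the other two are at most $\kappa\chi^{2/3}\|W\|$.

Part (c) follows from (3.7) and $\kappa b^2\le\chi$.

For (d), note that $\|N\|\le\sqrt2$. Lemma 3.4 and the maximum principle give $h_0(N)\le\sqrt{3\kappa}$ and $h_{3\alpha}(N)\le\sqrt{8\kappa\chi}$. By the three lines theorem,

$$
h_\alpha(N)\le h_0(N)^{2/3}h_{3\alpha}(N)^{1/3}\le2.1\,\kappa^{1/2}\chi^{1/6}.
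$$

Apply the first bound in (3.8) to $N^TD$ and the second to $D^TN$. This shows that the first term of the norm is at most

$$
(h_0(N)+h_\alpha(N))\,q(D)\le7\kappa\chi^{2/3}\|D\|.
$$

The other two terms are at most $2\sqrt2\,\kappa\chi^{2/3}\|D\|$, by the proof of (b). ∎

**Lemma 3.7.** *Let $X=X_*+E$ be symmetric, with $e=\|E\|_\sharp\le1/4$. Then $X$ is stabilizing and*

$$
\|\mathcal L_X^{-1}\|\le\kappa(1+2\chi^{2/3}e^2). \tag{3.9}
$$

*For symmetric $Y$, put $W=\mathcal L_X(Y)+\mathcal R(X)$, $w=\kappa\chi\|W\|$, $E'=E+Y$ and $e'=\|E'\|_\sharp$. Then*

$$
e'\le e^2+2ee'+\sqrt3\,w,\qquad \|E'\|\le\chi^{-1/3}(e^2+2ee')+\tfrac\kappa2\|W\|. \tag{3.10}
$$

*If $w\le1$, then also $\|(X+Y)_+-(X+Y)\|\le\kappa\|W\|$.*

*Proof.* We have $h_0(B^TE)\le e<1$ and

$$
\det(sI-A_X)=\det(sI-A_*)\det(I+B^TE\,\Phi(s)B).
$$

So $A_X$ is stable. The identity $\mathcal R(X)=\mathcal L_X(E)+EGE$ gives $\mathcal L_X(E')=W-EGE$, which is equivalent to

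$$
E'=\Gamma(EGE-EGE'-E'GE-W).
$$

Lemma 3.6(a) and (b) now give (3.10).

Let $P=\Gamma_X(EGE)\succeq0$. This is the matrix $E'$ for an exact step, so (3.10) gives $\|P\|\le\chi^{-1/3}\|P\|_\sharp\le2\chi^{-1/3}e^2$. Since $4\|B^TH\|^2\le\kappa\chi$,

$$
\mathcal L_X(H)=-I-EGH-HGE\preceq-\tfrac12I+\tfrac12\kappa\chi\,EGE .
$$

Applying $\Gamma_X$ yields $H_X\preceq2H+\kappa\chi P$, which proves (3.9). Finally, for $w\le1$,

$$
E'=P-\Gamma_X(W)\succeq P-\|W\|H_X\succeq(1-w)P-2\|W\|H\succeq-\kappa\|W\|I .
$$

The last claim follows because $X+Y=X_*+E'$ and $X_*\succeq0$. ∎

From now on, let $\phi=\varepsilon\kappa\chi^{2/3}$. By (3.9), the bound $e\le1/4$ implies

$$
\varepsilon\|\mathcal L_X^{-1}\|\le2\phi. \tag{3.11}
$$

**Lemma 3.8.** *If $\phi\le10^{-3}$ and Assumption 3.1 holds, then $\|X_1-X_*\|_\sharp\le22\phi$ and $\|\mathcal R(X_1)\|\le24\varepsilon$.*

*Proof.* Define

$$
D=\begin{bmatrix}\Delta A-\frac12\Delta GX_*\\ \Delta C\end{bmatrix},
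$$

$$
W(E)=\Delta A^TE+E\Delta A-X_*\Delta GE-E\Delta GX_*-E\Delta GE+\Delta C^T\Delta C .
$$

Then $\|D\|\le2.7\varepsilon$, and $\|W(E)\|\le11\varepsilon\|E\|+\varepsilon^2$ for $\|E\|\le1$. A symmetric matrix $X_*+E$ solves the perturbed equation if and only if

$$
E=\Gamma\big(N^TD+D^TN+W(E)-EGE\big).
$$

For $e=\|E\|_\sharp\le20\phi$, Lemma 3.6 bounds the $\sharp$-norm of the right side by

$$
19\phi+20\phi e+2\phi^2+e^2\le20\phi.
$$

Brouwer's theorem gives a symmetric fixed point $E$ in this ball.

The perturbed closed-loop matrix at $X=X_*+E$ differs from $A_X$ by at most $7\varepsilon$. It is stable by Lemma 3.7, (3.11) and (2.1). Hence $X=\widetilde X$. By Lemma 3.6(c),

$$
\|X_1-X_*\|_\sharp\le20\phi+\sqrt3\chi\varepsilon\le22\phi.
$$

Finally, $\|A-G\widetilde X\|\le2$ gives $\|\mathcal R(X_1)-\mathcal R(\widetilde X)\|\le5\varepsilon$. The residual bound now follows from (3.6). ∎

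### 3.3. Convergence of the refinement

**Theorem 3.9.** *Let Assumptions 3.1 and 3.2 hold, and suppose that*

$$
\phi=\varepsilon\kappa\chi^{2/3}\le10^{-3}.
$$

*Then, for every $k\ge1$, the iterate $X_k$ is stabilizing, $\varepsilon a\|\mathcal L_k^{-1}\|\le2\phi$, and*

$$
\frac{\|X_k-X_*\|}{\|X_*\|}\le7(28\phi)^k+3\kappa\omega .
$$

*Proof.* Put $e_k=\|X_k-X_*\|_\sharp$ and $\tau=\kappa\chi\omega\le\phi^2$. By Lemma 3.8, $e_1\le22\phi$.

Suppose that $e_k\le22\phi$, and apply Lemma 3.7 with $X=X_k$ and $Y=Y_k$. Since $\|Y_k\|\le\chi^{-1/3}(e_k+e')$, Assumption 3.2 gives

$$
w\le\phi(e_k+e')+\tau. \tag{3.12}
$$

Substitution into (3.10) gives $(1-46\phi)e'\le24\phi e_k+2\tau$. Therefore

$$
e'\le26\phi e_k+3\tau,\qquad w\le1.1(\phi e_k+\tau). \tag{3.13}
$$

In particular $w\le1$, so

$$
\|X_{k+1}-(X_k+Y_k)\|\le\kappa\|W_k\|+\omega.
$$

By Lemma 3.6(c),

$$
e_{k+1}\le e'+\sqrt3(w+\tau)\le28\phi e_k+7\tau\le22\phi .
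$$

By induction, $e_k\le22\phi$ for all $k$. Lemma 3.7 and (3.11) give the first two claims.

With $\rho=28\phi$, the recurrence also shows that both $e_k$ and $e'$ are at most $\rho^k+8\tau$. The second bound in (3.10) then yields

$$
\|X_{k+1}-X_*\|\le3\chi^{-1/3}(\rho^k+8\tau)^2+\frac{3w}{2\chi}+\omega .
$$

We have $\chi^{-1/3}\tau^2\le\phi^2\kappa\omega$, because $\omega\le\varepsilon^2$ and $\chi\le\kappa$. So the first term is at most $6\rho^{2k}+384\phi^2\kappa\omega$. By (3.13), the second is at most $2\phi\rho^k+1.7\kappa\omega$. The total is at most $7\rho^{k+1}+3\kappa\omega$. The case $k=1$ of the error bound follows from $e_1\le\rho$. ∎

Thus stability and conditioning of the iterates, which are hypotheses in [19], follow from a condition on the equation itself. The limiting accuracy $\kappa\omega$ does not depend on the low precision.

**Theorem 3.10.** *Let Assumptions 3.1 and 3.3 hold, and suppose that*

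$$
\psi=\varepsilon\kappa\chi^{3/4}\le10^{-3}.
$$

*Then every $X_k$ is stabilizing, and $\|X_k-X_*\|\le10^{-k}\|X_*\|$.*

*Proof.* Note that $\phi\le\psi$. Keep the notation $e_k$ and $W_k$, and set

$$
\ell_k=\|\mathcal L_k^{-1}\|,\qquad w_k=\kappa\chi\|W_k\|,\qquad r_k=4\varepsilon\ell_k\kappa\chi\|R_k^+\|.
$$

By Lemma 3.8 and (3.9),

$$
r_1\le96\,\varepsilon^2\kappa^2\chi\,(1+968\chi^{2/3}\phi^2)\le96\psi^2+10^5\psi^4\le100\psi^2 .
$$

Hence $m_k:=\max\{e_k,100r_k\}$ satisfies $m_1\le22\psi$.

Suppose that $m_k\le22\psi$. Then $\varepsilon\ell_k\le2\psi$ by (3.11). The inequality $\|X_k^+\|\le\ell_k(\|R_k^+\|+\varepsilon\|X_k^+\|)$ therefore gives $\|X_k^+\|\le2\ell_k\|R_k^+\|$. Also,

$$
\|W_k\|\le\varepsilon(\|X_k^+\|+\|X_k^-\|)\le\varepsilon(\|Y_k\|+2\|X_k^+\|).
$$

It follows that $w_k\le\psi(e_k+e_{k+1})+r_k$. This is (3.12) with $\psi,r_k$ in place of $\phi,\tau$, so as before

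$$
e_{k+1}\le26\psi e_k+3r_k\le m_k/10,\qquad w_k\le1.1(\psi e_k+r_k).
$$

Since $\mathcal R(X_{k+1})=W_k-Y_kGY_k\preceq W_k$, we have $\|R_{k+1}^+\|\le\|W_k\|$. Hence $r_{k+1}\le8\psi w_k\le m_k/1000$, and so $m_{k+1}\le m_k/10$. Both claims follow by induction and Lemma 3.7. ∎

## 4. Sharpness of the Thresholds

One family shows that all three conditions are optimal. Below, $\mathbf e_j$ denotes a coordinate vector, and $\asymp$ denotes equality up to absolute constant factors.

**Example 4.1.** For $\kappa_0\ge\chi_0\ge1$, let $\mu=1/\kappa_0$ and

$$
A=\begin{bmatrix}\mu/2&1&-1/3\\0&\mu/2-3&1\\0&0&\mu/2\end{bmatrix},\qquad
B=\sqrt\mu\begin{bmatrix}1&0\\0&0\\0&\sqrt{\chi_0}\end{bmatrix},\qquad C=0 .
$$

**Theorem 4.2.** *In Example 4.1, $\kappa\asymp\kappa(\mathcal L_*)\asymp\kappa_0$ and $\chi\asymp\chi_0$. Moreover:*

- *(i) If $\varepsilon\kappa_0\chi_0^{1/2}\ge1$, Assumption 3.1 allows an $X_1\succeq0$ that is not stabilizing.*
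- *(ii) If $\varepsilon\kappa_0\chi_0^{2/3}\ge240$, Assumptions 3.1 and 3.2 with $\omega=0$ allow a stabilizing $X_1$ followed by an $X_2\succeq0$ that is not stabilizing.*
- *(iii) If $\varepsilon\kappa_0\chi_0^{3/4}\ge2400$, the same happens under Assumptions 3.1 and 3.3.*

*In each case, further exact Newton steps, with or without projection, produce no stabilizing iterate as long as their Lyapunov operators are nonsingular.*

*Proof.* Let

$$
U=\begin{bmatrix}1&0\\1/3&0\\0&\chi_0^{-1/2}\end{bmatrix},\qquad\text{so that}\qquad U^TA=\tfrac\mu2U^T,\quad U^TB=\sqrt\mu\,I .
$$

For $X=USU^T$ with symmetric $S$, we obtain

$$
\mathcal R(X)=\mu U(S-S^2)U^T,\qquad \mathcal L_X(UTU^T)=\mu U(T-ST-TS)U^T. \tag{4.1}
$$

Also, $U^TA_X=\mu(\frac12I-S)U^T$, and $A_X$ acts on $\ker U^T$ as multiplication by $\mu/2-3$. Thus $X$ is stabilizing if and only if $S\succ\frac12I$. In particular, $X_*=UU^T$ and $\xi=10/9$.

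The matrix $A_*$ has bounded entries and is diagonalizable. Its two distinct eigenvalues, $-\mu/2$ and $\mu/2-3$, are at least $2$ apart. Its spectral projectors are therefore bounded, and $\|H\|\asymp\kappa_0$. Since $\|B\|_F^2=\mu(1+\chi_0)$, we have $a\asymp\|\mathcal L_*\|\asymp1$ and $a>5/2$. This proves the first assertion.

By (4.1), an exact Newton step maps $S$ to $S^2(2S-I)^{-1}$. It sends an eigenvalue below $1/2$ to a nonpositive one. If $S$ is not positive definite, then $(USU^T)_+=US'U^T$ with $S'$ singular. So the last assertion follows once we exhibit failures of the form $USU^T$.

**(i)** Let $\Delta A=\delta\,\mathbf e_1\mathbf e_3^T$, $\Delta B=0$ and $\Delta C=0$. Put

$$
t=\delta\kappa_0\chi_0^{1/2},\qquad s=\frac t{\sqrt{1+t^2}},\qquad c=\sqrt{1-s^2},\qquad J=\begin{bmatrix}-s&c\\c&s\end{bmatrix}.
$$

Then $J^2=I$ and $U^T\widetilde A=\mu(\frac12I+t\,\mathbf e_1\mathbf e_2^T)U^T$. For $X=USU^T$, the perturbed equation becomes

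$$
S-S^2+t(\mathbf e_2\mathbf e_1^TS+S\mathbf e_1\mathbf e_2^T)=0 .
$$

It is solved by $S_1=I+sJ$. The matrix $\frac12I+t\,\mathbf e_1\mathbf e_2^T-S_1$ has trace $-1$ and determinant $1/4$, and the third closed-loop eigenvalue is still $\mu/2-3$. Hence $\widetilde X=US_1U^T$.

Take $X_1=\widetilde X$. The eigenvalues of $S_1$ are $1\pm s$, so $X_1$ is stabilizing for (1.1) if and only if $t^2<1/3$. The choice $t=1$ proves (i).

**(ii)** Let $0<s\le1/20$, so that $X_1$ is stabilizing. Substitution shows that

$$
T=\frac1{1-4s^2}\begin{bmatrix}2s^2c^2&-sc(1-2s^2)\\-sc(1-2s^2)&1-4s^2+2s^4\end{bmatrix}
$$

solves $T+s(JT+TJ)=\mathbf e_2\mathbf e_2^T$. Hence $\|T-\mathbf e_2\mathbf e_2^T\|\le2s/(1-2s)\le1/9$, and by (4.1),

$$
\Gamma_1(\mathbf e_3\mathbf e_3^T)=\kappa_0\chi_0\,UTU^T,\qquad T_{11}\ge2s^2. \tag{4.2}
$$

The exact Newton step maps $S_1$ to $I+s^2(I+2sJ)^{-1}$. With the solver residual

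$$
W_1=\frac{3}{4\kappa_0\chi_0}\,\mathbf e_3\mathbf e_3^T,
$$

the step gives instead

$$
X_1+Y_1=US_2U^T,\qquad S_2=I+s^2(I+2sJ)^{-1}-\tfrac34T .
$$

Here $\|S_2-\operatorname{diag}(1,1/4)\|<0.1$. Therefore $X_2=US_2U^T$ is positive semidefinite, is unchanged by the projection, and is not stabilizing.

It remains to check that these errors are allowed. Using $(I+2sJ)^{-1}=(I-2sJ)/(1-4s^2)$, we find

$$
(Y_1)_{11}=(S_2-S_1)_{11}=\tfrac14T_{11}\ge s^2/2. \tag{4.3}
$$

Choose $s=\chi_0^{-1/6}/20$. Then $\delta\le1/(\kappa_0\chi_0^{2/3})\le\varepsilon$, and

$$
\varepsilon a\|Y_1\|>\frac{\varepsilon}{320\,\chi_0^{1/3}}\ge\|W_1\| .
$$

This proves (ii).

**(iii)** Use the same construction with $s=\chi_0^{-1/4}/20$, for which $\delta\le1/(\kappa_0\chi_0^{3/4})\le\varepsilon$. Take

$$
X_1^+=\Gamma_1(R_1^+),\qquad X_1^-=\Gamma_1(R_1^-+W_1).
$$

The first solve is exact, and $Y_1$ is as in (ii). We must show that $\|W_1\|\le\varepsilon a\|X_1^-\|$.

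We have

$$
\mathcal R(X_1)=-\delta(\mathbf e_3x^T+x\mathbf e_3^T),\qquad x=X_1\mathbf e_1=(c^2,\ c^2/3,\ sc\chi_0^{-1/2})^T.
$$

Its nonzero eigenvalues $-\delta(x_3\pm\|x\|)$ have modulus at least $\delta$, and its range contains $\mathbf e_3$. Hence $R_1^++R_1^-\succeq\delta\,\mathbf e_3\mathbf e_3^T$.

Now $2X_1^-=\Gamma_1(R_1^++R_1^-+W_1)-Y_1$. By (4.2) and (4.3),

$$
2(X_1^-)_{11}\ge\big(t\chi_0^{1/2}+\tfrac34-\tfrac14\big)T_{11}\ge2s^3\chi_0^{1/2}.
$$

Therefore $\varepsilon a\|X_1^-\|>\varepsilon/(3200\chi_0^{1/4})\ge\|W_1\|$, as required. ∎

The failures (i)–(iii) do not depend on the choice $C=0$. The constructed matrices depend continuously on $C$, the unstable eigenvalues have positive real part, and the error bounds hold strictly. The failures therefore persist for $C=\zeta I$ with small $\zeta>0$, and then $(C,A)$ is observable.

Part (ii) explains the exponent $5/3$. When the data error is of order $\varepsilon$, the first correction can have norm of order $(\varepsilon\kappa)^2\chi$. A stable solver may then leave a residual $\varepsilon$ times this size. Stability can be lost once that residual reaches $1/(\kappa\chi)$.

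There is no conflict with the recurrence in [19]. By (4.2), $\|\mathcal L_1^{-1}\|\ge\kappa_0\chi_0^{2/3}/200$ in (ii). So the conditioning hypothesis of [19] fails at the first iterate, although it can hold at $X_*$ by an arbitrarily wide margin.

**Example 4.3 (failure caused by rounding).** In binary arithmetic with unit roundoff $u_s$, rounding $-1/3$ to nearest causes an error of modulus $u_s/6$. In Example 4.1, take $\kappa_0=\chi_0=4^j$, where $j$ is the least integer with $8^ju_s\ge4$.

In FP32 and FP64, all entries of the data other than $-1/3$ are then exactly representable. Rounding the data gives the perturbation in (i) with $|t|=8^ju_s/6\ge2/3$. Thus the exact solution of the rounded problem is not stabilizing, although $\kappa u_s=O(u_s^{1/3})$. In FP32, $j=9$ and $\kappa_0u_s=2^{-6}$. In FP64, $j=19$ and $\kappa_0u_s=2^{-15}$.

**Example 4.4 (a small residual is not enough).** In Example 4.1, the matrix $X=U\operatorname{diag}(1,1/2)U^T$ is positive semidefinite and not stabilizing. By (4.1), $\|\mathcal R(X)\|=1/(4\kappa_0\chi_0)$. So an initial solver that guarantees only a residual of size $\varepsilon$ needs the classical condition $\varepsilon\kappa\chi\lesssim1$. The improvement in Theorem 3.5 comes from stability with respect to the factored data $A,B,C$.

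## 5. Conclusions

For a mixed precision Newton solver that also computes its starting point in low precision, the condition $\varepsilon\kappa\ll1$ does not guarantee success. In the stated error models, the sharp quantities are $\varepsilon\kappa\chi^{1/2}$ for a stabilizing start, $\varepsilon\kappa\chi^{2/3}$ for projected refinement with stable corrections, and $\varepsilon\kappa\chi^{3/4}$ for unprojected refinement with separately stable solves. All three reduce to $\varepsilon\kappa$ when $\chi$ is bounded. When $\chi\asymp\kappa$, they give the exponents $3/2$, $5/3$ and $7/4$.

These are worst-case results for solvers that satisfy the assumptions of Section 3. We have not proved that a particular ADI implementation satisfies them. We have also not determined the threshold for separately stable solves combined with projection at every step: the failure in Theorem 4.2(iii) applies to that case, but Theorem 3.10 does not.
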